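# Limits to the Robustness of Generalized Sliced Inverse Regression with Slices of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized Sliced Inverse Regression (GSIR) replaces the means and covariances of Sliced Inverse Regression (SIR) by robust estimators. We determine how much this can achieve when each slice holds a fixed number $s$ of observations, the regressors are standard normal of fixed dimension, and a fraction $\varepsilon$ of the sample may be replaced after inspection. For additive normal errors and a class of smooth links, altering responses alone forces an asymptotic bias of order $\sqrt\varepsilon$ on every procedure that ignores the order of the slices. In the linear model with squared correlation $\lambda$, the minimax bias of such procedures is $(\kappa_s+o(1))\sqrt{\varepsilon(1-\lambda)}/\lambda$ as $\varepsilon\to0$, where $\kappa_2=2$. For $\lambda\to0$ we find the limiting minimax bias curve, and the best breakdown point for the direction is $(1+o(1))\lambda^2/(4\kappa_s^2)$. A trimmed SIR with known standardization attains these limits. Moving slices, in contrast, have bias $O(\varepsilon/\lambda)$ in this model.

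AMS Subject Classifications: Primary 62F35; secondary 62H12, 62C20.
Key words: Dimension reduction; Maximum bias; Breakdown point; Response outliers.

## 1 Introduction

A regression on many variables becomes manageable if the response depends on only a few linear combinations of them. Li (1991) expresses this by the model
$$y=g(\beta_1'x,\dots,\beta_K'x,e),\qquad x\in\mathbb R^d,$$
in which $\beta_1,\dots,\beta_K$ span the effective dimension reduction (edr) space $\mathcal B$. His estimator, SIR, sorts the observations by their responses, cuts the list into slices, and takes principal components of the standardized slice means.

The slices need not be large. Hsing and Carroll (1992) prove root-$n$ consistency with two observations per slice, and Zhu and Ng (1995) treat other slice sizes. Lin, Li, Huang and Liu (2021) obtain minimax rates for uncontaminated data.

Gather, Hilker and Becker (1998) show that one outlying regressor can ruin SIR. Their remedy, GSIR, admits arbitrary estimators for the standardization, for the slice locations, and for the scatter of these locations. For their procedure DAME, with slices of size two and suitable tuning, the largest eigenvalue withstands contamination of about a quarter of the sample. They regard the effect of altered responses as indirect. They leave open both the bias of GSIR and its breakdown in terms of canonical correlations (their Remark 3.4).

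Later work includes influence functions (Prendergast, 2005, 2007), other robust inverse regression methods (Dong, Yu and Zhu, 2015), and algorithms for corrupted single-index models (Das, Chatterjee and Batra, 2026). Contamination that depends on the sample is studied in other settings by Blanc and Valiant (2024) and by Iverson, Kamath, Mouzakis and Smith (2026). We know of no published lower bound that separates the whole GSIR class from other robust procedures.

We give such bounds for slices of fixed size. As in He and Simpson (1993) and Chen, Gao and Ren (2018), they come from making two models indistinguishable. In regular models that argument gives a bias of order $\varepsilon$. Here, changing $\varepsilon n$ responses makes samples from models at distance of order $\sqrt\varepsilon$ produce *identical* slices. No choice of robust estimators can then tell the models apart.

Section 2 contains this result. Section 3 gives the sharp bias and breakdown point in the linear model. Section 4 describes a procedure that attains these limits, and one outside the GSIR class that improves on them. The longer proofs are in the Appendix.

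## 2 Sensitivity of GSIR to altered responses

Throughout, $s\ge2$ and $d>K$ are fixed, $x\sim N(0,I_d)$, and $n=sH\to\infty$. The $H$ slices are formed from the ranks of the responses. We write $\angle$ for the largest principal angle between two $K$-dimensional spaces. It is a metric, and its cosine is the smallest canonical correlation.

**Definition 2.1** *A procedure $T$ is order-free if it is a Borel function of the unordered family of slices, each slice being the unordered collection of its $s$ regressors. The maximum bias of a procedure at a model $P$ is*
$$b(T,\varepsilon,P)=\limsup_{n\to\infty}E\,\sup\angle\big(T(\text{corrupted sample}),\mathcal B\big).$$
*The supremum runs over all replacements of at most $\varepsilon n$ observations in an i.i.d. sample from $P$. If only responses may be replaced, we write $b^y$.*

A GSIR procedure with equal slice weights is order-free, whichever permutation invariant estimators it uses. This includes SIR and DAME.

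To see why responses matter, move one observation to a distant rank. Every slice boundary between its old and new position shifts by one. A few alterations therefore allow a choice among the $s$ possible *phases* of the boundaries on each of many long stretches of the sample.

The following constant measures the value of that choice. Let $(X_k)_{k\in\mathbb Z/s\mathbb Z}$ be a centered Brownian motion with
$$\operatorname{Cov}(X_k(t),X_{k+r}(t))=t\{s-1-2r(s-r)/s\},\qquad 0\le r<s. \tag{2.1}$$
The expression in braces is $\frac2s\{\binom r2+\binom{s-r}2\}$. This is twice the number of pairs, per observation, that share a slice in both phases.

A *path* is an integer-valued step function $k(t)$ on $[0,1]$ that starts from $0$ and makes moves $\pm1$, possibly several at once. Its *gain* is $\int_0^1dX_{k(t)}(t)$, a finite sum of increments. Let $G(M)$ be the largest gain with at most $M$ moves, and put
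$$\gamma_s=\sup_{M\ge1}\frac{EG(M)}{\sqrt M},\qquad \kappa_s=\frac{\sqrt2\,\gamma_s}{s-1}. \tag{2.2}$$

**Lemma 2.2** *We have $\sqrt{8/(s(s-1))}\le\kappa_s<\infty$ and $\kappa_2=2$.*

Let $P_B$ denote the model
$$y=g(u)+\sigma e,\qquad u=B'x,\qquad B'B=I_K,$$
where $\sigma>0$ and $e\sim N(0,1)$ is independent of $x$. We need one condition.

(L) The link $g$ is not constant along any direction, has bounded continuous first and second derivatives, and satisfies $\sup_yE[\{g(u)-E(g(u)|y)\}^4\,|\,y]<\infty$.

The moment requirement holds, for example, if $g$ is bounded or linear. Put $a_g^2=\sup_y\operatorname{Var}(g(u)|y)$ and $l_g=\sup|\partial_1g|$.

**Theorem 2.3** *Assume (L) and let $0<t<\kappa_s\sigma^2/(a_gl_g)$. For every sufficiently small $\varepsilon$ there are $B_+,B_-$, with column spaces at angle $2t\sqrt\varepsilon$, for which the following holds. Samples from $P_{B_+}$ and $P_{B_-}$ can be coupled so that, with probability tending to one, altering at most $\varepsilon n$ responses in each gives the same unordered family of slices. Hence every order-free $T$ satisfies*
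$$\max_\pm\, b^y(T,\varepsilon,P_{B_\pm})\ge t\sqrt\varepsilon .$$

The bound holds even if $T$ knows $g$, $\sigma$ and the law of $x$. For an orthogonally equivariant procedure it holds at every $B$. Screening the regressors cannot help, since none of them has been changed.

## 3 The minimax bias and the breakdown point

Consider the linear model $P_{\beta,\lambda}$,
$$y=\sqrt\lambda\,\beta'x+\sqrt{1-\lambda}\,e,\qquad\|\beta\|=1,\quad0<\lambda<1. \tag{3.1}$$
Here $\lambda$ is also the nonzero eigenvalue of $\operatorname{Cov}E(x|y)$.

**Definition 3.1** *The minimax bias and the optimal breakdown point of order-free procedures are*
$$b_s(\varepsilon,\lambda)=\inf_{T\text{ order-free}}\ \sup_\beta\, b(T,\varepsilon,P_{\beta,\lambda}),\qquad
\varepsilon_s^\star(\lambda)=\inf\{\varepsilon:b_s(\varepsilon,\lambda)=\pi/2\}.$$

Thus breakdown means that the correlation between the estimated and the true index can be driven to zero.

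**Theorem 3.2** *In model (3.1):*

*1. For fixed $\lambda$,*
$$\lim_{\varepsilon\to0}\frac{b_s(\varepsilon,\lambda)}{\sqrt\varepsilon}=\kappa_s\frac{\sqrt{1-\lambda}}{\lambda}.$$

*2. For $0<c<1/(4\kappa_s^2)$,*
$$\lim_{\lambda\to0}b_s(c\lambda^2,\lambda)=\tfrac12\arcsin(2\kappa_s\sqrt c).$$

*3. For $c>1/(4\kappa_s^2)$ and all sufficiently small $\lambda$, we have $b_s(c\lambda^2,\lambda)=\pi/2$. Consequently,*
$$\lim_{\lambda\to0}\frac{\varepsilon_s^\star(\lambda)}{\lambda^2}=\frac1{4\kappa_s^2}.$$

*Parts 1 and 2 remain true if only responses may be altered.*

**Remark 3.3** *1. For slices of size two, the optimal breakdown point is asymptotically $\lambda^2/16$. An eigenvalue breakdown point near $1/4$ therefore gives little protection to the direction when the signal is weak.*

*2. The limiting bias curve rises continuously to $\pi/4$ and then jumps to $\pi/2$.*

*3. The contamination depends on the sample, as it does in the usual finite-sample breakdown point. The lower bounds make no claim about independently generated outliers or about slices that grow with $n$. For $s\ge3$ we have no closed form for (2.2).*

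## 4 Two specific procedures

Let $T_\varepsilon$ be the span of a leading eigenvector of
$$\widehat V=\frac sH\sum_{h=1}^H\bar x_h\bar x_h'\,1\{\|\bar x_h\|\le\varepsilon^{-1/8}\},$$
where $\bar x_h$ is the mean of slice $h$. This is GSIR with known standardization, ordinary slice means, and a trimmed scatter matrix about the known center.

**Theorem 4.1** *For each $\kappa>\kappa_s$ there is $\varepsilon_0=\varepsilon_0(\kappa,s,d)>0$ such that*
$$b(T_\varepsilon,\varepsilon,P_{\beta,\lambda})\le\tfrac12\arcsin(2\kappa\sqrt\varepsilon/\lambda)$$
*whenever $\varepsilon<\varepsilon_0$ and $2\kappa\sqrt\varepsilon<\lambda$. For fixed $\lambda$ and $\varepsilon\to0$, this bias is at most $(\kappa_s+o(1))\sqrt{\varepsilon(1-\lambda)}/\lambda$.*

In these limits, robust slice locations gain nothing over trimming. Removing the choice of phase does give an improvement. Overlapping slices were proposed for accuracy by Zhang, Yu and Wu (2019). We use all $n-s+1$ windows of $s$ consecutive ranks. Let $\bar V$ be the average of $\bar x\bar x'/\|\bar x\|^2$ over the window means, with $0/0=0$, and let $\bar T$ be the span of a leading eigenvector.

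**Proposition 4.2** *There is $C=C(s,d)$ such that $b(\bar T,\varepsilon,P_{\beta,\lambda})\le C\varepsilon/\lambda$.*

Proof: Put $\tau=\sqrt{1-\lambda}$ and $D=I_d-(1-\tau)\beta\beta'$. The sorted sample can be written as
$$x_i=\sqrt\lambda\,y_i\beta+Dz_i, \tag{4.1}$$
with i.i.d. standard normal $z_i$ independent of the responses. Given the responses, the terms of $\bar V$ are bounded and $(s-1)$-dependent. Most windows contain nearly equal responses. Hence, on clean data, $\bar V\to E(vv'/\|v\|^2)$ in probability, where $v\sim N(0,I_d+(s-1)\lambda\beta\beta')$.

The limit has leading eigenvector $\beta$. Its eigenvalue gap is
$$E\frac{(1+r)\zeta_1^2-\zeta_2^2}{(1+r)\zeta_1^2+\zeta_2^2+\dots+\zeta_d^2},\qquad r=(s-1)\lambda,$$
with $\zeta$ standard normal. This vanishes at $r=0$ and has a positive continuous derivative, so it is at least a constant times $\lambda$.

One replacement removes at most $2s$ windows and creates at most $2s$. The contamination thus changes $\bar V$ by at most $2s\varepsilon+o(1)$ in operator norm. The Davis–Kahan inequality completes the proof. $\square$

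In particular, $\bar T$ has a breakdown point of order at least $\lambda$, compared with $\lambda^2$ for the best order-free procedure.

## Appendix: Proofs

For a symmetric matrix $\Gamma$ write $h_\Gamma(\xi_1,\dots,\xi_s)=\sum_{i<j}\xi_i'\Gamma\xi_j$. The Frobenius norm is $\|\cdot\|_F$.

### Proof of Lemma 2.2

Let $V(S)$ be the supremum of $(\sum_j|S(t_{j+1})-S(t_j)|^4)^{1/4}$ over partitions of $[0,1]$. Every interval splits into dyadic intervals, at most two of each length. Writing $S(J)$ for the increment over $J$, we get
$$V(S)\le2\sum_{j\ge0}\Big(\sum_{J\text{ dyadic},\,|J|=2^{-j}}|S(J)|^4\Big)^{1/4}.$$
For Brownian motion, term $j$ has $L^8$ norm $O(2^{-j/4})$. Therefore
$$EV(S)^8\le C. \tag{A.1}$$
Using dyadic blocks of steps gives the same bound, uniformly in the number of steps, for normalized random walks with i.i.d. centered steps having eight moments.

Cut a path with $M$ moves at the multiples of $1/M$. This leaves at most $2M$ constant pieces. Hölder's inequality, (A.1) and scaling give $EG(M)\le CM^{3/4}(M\cdot M^{-2})^{1/4}$, so $\gamma_s<\infty$. The law of $X$ is invariant under cyclic shifts of the index. Concatenation and scaling therefore show that $\sqrt M\,EG(M)$ is superadditive. Thus the supremum in (2.2) is a limit.

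For a standard Brownian motion $S$, let $v(M)$ be the largest sum of absolute increments over partitions into $M$ intervals. By the same argument, $Ev(M)/\sqrt M$ has a finite limit $v$. Gaussian concentration and the Borel–Cantelli lemma give $v(M)/\sqrt M\to v$ almost surely.

Łochowski and Miłoś (2013) prove that the truncated variation
$$TV^c=\sup\sum_j\big(|S(t_{j+1})-S(t_j)|-c\big)_+$$
satisfies $c\,TV^c\to1$ almost surely as $c\to0$. We claim that $TV^c$ differs from $\sup_M\{v(M)-cM\}$ by at most $2c$. It suffices to close the gaps between contributing intervals without loss. If two neighbors have opposite signs, extend them to an extremum in the gap. If they have the same sign, either merging them or adding the gap as a new interval causes no loss. The two end gaps cost at most $2c$. It follows that $v^2/4=1$, so $v=2$.

Finally, $X_1-X_0$ has variance $4(s-1)/s$ per unit time. The best path within $\{0,1\}$ therefore has expected gain between $\sqrt{1-1/s}\,Ev(M)$ and $\sqrt{1-1/s}\,Ev(M+1)$. Hence $\gamma_s\ge2\sqrt{1-1/s}$, with equality for $s=2$. $\square$

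### Proof of Theorem 2.3

We first describe the contamination and prove three lemmas.

Let $N$ be a multiple of $s$. A partition of $\{1,\dots,N\}$ has *cost $m$* if it arises by moving at most $m$ entries of this list and then cutting it into consecutive groups of $s$. A *rule* chooses such a partition $\pi$ with probabilities $\chi_\pi$ that are continuous functions of $N$ observations. To apply it, cut the sorted sample into blocks of length $N$ and draw a partition independently in each complete block. At most $m$ responses per block need to be altered to turn the groups into slices.

The *slice density* $\nu$ of a rule is defined by an idealized block. Draw $y$, give all $N$ observations this response, and draw their regressors independently from $p(x|y)$. Apply the rule, choose a group uniformly, and list its regressors in random order. Their density is $\nu$.

**Lemma A.1** *Consider two models with the same law of $x$ and with positive continuous densities $p(y)$ and $p(x|y)$. Give each a rule of length $N$ and cost $m$, with slice densities $\nu$ and $\tilde\nu$. Suppose that*
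$$m/N+\|\nu-\tilde\nu\|_1<\varepsilon .$$
*Then the samples can be coupled so that, with probability tending to one, at most $\varepsilon n$ altered responses in each give identical unordered slices. The first sample is altered only by its own rule.*

Proof: Fix $\delta>0$. Divide a large box in $\mathbb R^d$ into small cubes. These cubes and the complement of the box are called cells. Given the sorted responses, the blocks are independent, and the regressors and partition of a block have joint density
$$f=\chi_\pi\prod_{i=1}^Np(x_i|y_i).$$
Let $f^-$ be the infimum of $f$ over the product of cubes containing $(x_1,\dots,x_N)$. Put $f^-=0$ if some $x_i$ lies outside the box. Mark the block *regular* with probability $f^-/f$. By tightness and uniform continuity on compact sets, we can choose the cells so that, in both models, at most $\delta n$ positions lie outside regular blocks with probability tending to one.

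Condition on the responses, marks, partitions, the cell of every position, and the regressors at irregular positions. The remaining regressors are then independent and uniform on their cubes. If we also condition on the unordered set of all regressors, their assignment to the regular positions is uniform within each cell. We may redraw this assignment without changing the law of the experiment.

The *type* of a slice is the multiset of its cells. Given the responses, the expected number of slices of a given type in a block is a bounded continuous function of its $N$ responses. The empirical law of these response vectors converges to the law of $(y,\dots,y)$. So the type frequencies converge in probability to those under $\nu$ and $\tilde\nu$.

Couple the experiments to have the same unordered set of regressors. Match slices of equal type. This leaves a fraction at most $\|\nu-\tilde\nu\|_1+o_P(1)$ unmatched. The cell counts agree, so the matching extends to a bijection between the positions that preserves cells. Draw one uniform assignment of regressors to positions, respecting cells, and use it in both experiments through this bijection.

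In each experiment, now return the irregular regressors to their original positions, one transposition at a time. Each step takes the uniform law to the uniform law with one more position prescribed, because all resulting assignments have equally many preimages. Both experiments therefore have the correct law. The transpositions spoil at most $4\delta n$ matched pairs of slices.

The slices that still differ cover the same regressors in both samples. Permute their responses in the second sample to reproduce the slices of the first. The altered fraction is at most $m/N+\|\nu-\tilde\nu\|_1+4s\delta+o_P(1)$. Take $\delta$ small. $\square$

**Lemma A.2** *For $\gamma<\gamma_s$ there are $m$ and a finite family of paths whose largest gain has expectation greater than $\gamma\sqrt{2m}$. Each path has exactly $m$ upward and $m$ downward moves, at distinct times in $(0,1)$.*

Proof: Choose $\gamma_1\in(\gamma,\gamma_s)$ and $M$ with $EG(M)>\gamma_1\sqrt M$. By continuity, selecting the best of finitely many paths already achieves this inequality. The law of $X$ is invariant under $k\mapsto-k$. Using a fair coin to choose between this selection and its mirror image makes the final displacement symmetric, without changing the expected gain.

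Repeat the selection on $J$ consecutive unit intervals, each time starting from the current phase. The gains and displacements of the pieces are i.i.d. With probability tending to one, the numbers of upward and downward moves are both at most $m=\lceil JM/2+J^{2/3}\rceil$. Otherwise use the constant path. By Cauchy–Schwarz this loses $o(J)$ in expectation.

Add moves at the final time to obtain exactly $m$ of each kind. After rescaling to $[0,1]$, the expected gain is at least $(\gamma_1-o(1))\sqrt{2m}$. Fix a large $J$. Continuity and monotone convergence now give a finite family with distinct interior times. $\square$

**Lemma A.3** *Let $\kappa<\kappa_s$. Let $\xi_1,\dots,\xi_N$ be i.i.d. vectors of fixed dimension with mean zero, identity covariance and $E\|\xi_1\|^4\le C_0$. Let $\Gamma$ be symmetric with $\|\Gamma\|_F^2=2$.*

*There is $m$ such that, for all large multiples $N$ of $s$, a partition of cost $m$ can be chosen with probabilities continuous in the $\xi_i$ so that a random group, in random order, has density*
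$$1+\theta_Nh_\Gamma+N^{-1}Q_N+O_{L^1}(N^{-3/2}),\qquad\theta_N\ge\kappa\sqrt{m/N}, \tag{A.2}$$
*relative to the product law. Here $Q_N$ is a symmetric polynomial with bounded coefficients, of degree at most four in total and at most two in each argument.*

*The selection probabilities do not depend on the law of $\xi_1$, and all bounds are uniform in that law. For each $N$, $\theta_N$ is the expectation of a fixed bounded continuous function of the $\xi_i$. If an orthogonal map $R$ preserves the law of $\xi_1$ and $R'\Gamma R=-\Gamma$, then $Q_N$ is unchanged when $R$ is applied to all arguments.*

Proof: Apply Lemma A.2 with $\gamma=(s-1)\kappa/\sqrt2$. For each path, remove the entries $\lfloor Nt\rfloor$ at its upward moves and reinsert them at its downward moves. This gives a family $\Pi$ of partitions of cost $m$. Apart from $O(1)$ groups, each partition consists of runs of $s$ consecutive indices in the phase prescribed by its path. Put
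$$Z_\pi=N^{-1/2}\sum_{I\in\pi}h_\Gamma(\xi_I),\qquad
\psi_\pi(Z)=\frac{\exp(\Lambda Z_\pi)}{\sum_{\tilde\pi}\exp(\Lambda Z_{\tilde\pi})},$$
and choose $\pi$ with probability $\psi_\pi(Z)$.

The terms $\xi_i'\Gamma\xi_j$ are uncorrelated and have variance two. By (2.1) and the central limit theorem for finitely dependent arrays, $Z$ converges in law to the vector of path gains. This holds along any sequence of admissible laws. Also $\sum_\pi\psi_\pi Z_\pi\ge\max_\pi Z_\pi-\Lambda^{-1}\log|\Pi|$. For a fixed large $\Lambda$ we thus have, uniformly in the law,
$$\liminf_N E\sum_\pi\psi_\pi(Z)Z_\pi>\gamma\sqrt{2m}. \tag{A.3}$$

The required density is the symmetrization of
$$\frac sN\sum_\pi\sum_{I\in\pi}E[\psi_\pi(Z)\mid\xi_I=\cdot\,]. \tag{A.4}$$
We expand it by leaving out neighborhoods, as in Stein's method for local dependence. Fix $I$ and $F=\psi_\pi$, whose derivatives are bounded. Write $Z=Z^I+N^{-1/2}U$, where $Z^I$ omits all pairs meeting $I$. Each index occurs in a bounded number of pairs, so $U$ has a bounded number of terms. Taylor's formula gives
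$$F(Z)=F(Z^I)+N^{-1/2}\nabla F(Z^I)'U+\tfrac12N^{-1}U'\nabla^2F(Z^I)U+O(N^{-3/2}\|U\|^3).$$

Let $F_1$ be a first or second partial derivative of $F$. Let $f$ be a monomial in boundedly many variables $\xi_J$ outside $I$, of degree at most two in each. Replacing $Z^I$ by $Z^{I\cup J}$ shows that
$$E[F_1(Z^I)f]=EF_1(Z^I)\,Ef+O(N^{-1/2}). \tag{A.5}$$

Now condition the Taylor expansion on $\xi_I$. By (A.5), the quadratic term becomes
$$\tfrac12N^{-1}\operatorname{tr}\{E\nabla^2F(Z^I)\,E(UU'|\xi_I)\}+O(N^{-3/2}).$$
The main part is a polynomial of the stated degrees. It is invariant under $R$, because applying $R$ to all variables sends $U$ to $-U$.

In the linear term, a pair inside $I$ contributes $N^{-1/2}\xi_i'\Gamma\xi_j$ times the expectation of a bounded continuous function. After symmetrization in (A.4), these contributions form $\theta_Nh_\Gamma$.

A pair with $i\in I$ and $j\notin I$ involves $E[\partial F(Z^I)\xi_j]$. Expand this around $Z^{I\cup\{j\}}$. The constant term vanishes because $E\xi_j=0$. The next term is $N^{-1/2}$ times a bounded combination of quantities $E[\partial^2F(Z^{I\cup\{j\}})\xi_l]$, and each of these is $O(N^{-1/2})$ by (A.5). The remainder is $O(N^{-1})$. Such pairs therefore contribute $O(N^{-3/2})$ to (A.4).

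All conditional remainders are bounded by $CN^{-3/2}\prod_{i\in I}(1+\|\xi_i\|)^3$. Since (A.4) integrates to one, its constant term is $1+O(N^{-1})$, and we absorb the difference in $Q_N$. This proves the expansion. Multiplying it by $h_\Gamma$ and integrating gives
$$sN^{-1/2}E\sum_\pi\psi_\pi Z_\pi=s(s-1)\theta_N+O(N^{-1}).$$
The bound on $\theta_N$ follows from (A.3). $\square$

**Proof of Theorem 2.3.** Choose coordinates in which $u$ consists of the first $K$ coordinates of $x$, and let $w$ be the next one. Let $P_\alpha$ be the model in which the first argument of $g$ is replaced by $u^{(1)}\cos\alpha+w\sin\alpha$. The response density $p(y)$ does not depend on $\alpha$. Put
$$f_\alpha=p(y)\prod_{i=1}^sp_\alpha(x_i|y),\qquad q_\alpha=\int f_\alpha\,dy .$$
Then $q_\alpha=O_\alpha q_0$, where the operator $O_\alpha$ rotates all $s$ arguments.

By (L), the first two derivatives of $\log f_\alpha$ in $\alpha$ have all moments under $f_\alpha$. The derivatives of $f_\alpha$ are rotations of those at zero. Hence $\alpha\mapsto q_\alpha$ is twice continuously differentiable in $L^1$. Write $q,\dot q,\ddot q$ for its value and derivatives at zero. We have
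$$\dot q=\int\sum_jw_j\partial_1g(u_j)\frac{y-g(u_j)}{\sigma^2}f_0\,dy .$$

Put $\ell_i=g(u_i)-E(g(u)|y)$. Then $\partial_y\log p(x_i|y)=\ell_i/\sigma^2$, and so for each $j$
$$\sigma^2\partial_yf_0=\Big\{\sum_{i\ne j}\ell_i-(y-g(u_j))\Big\}f_0 .$$
Both $f_0$ and $\partial_yf_0$ are integrable. Thus $\int\partial_yf_0\,dy=0$ almost everywhere, and
$$\dot q=\sigma^{-2}\int\sum_{i\ne j}\ell_i\,w_j\partial_1g(u_j)\,f_0\,dy . \tag{A.6}$$
A rotation of the edr space therefore acts on a slice like the pair terms of Lemma A.3.

To apply that lemma under $P_0$, take auxiliary independent standard normals $\zeta_i,\tilde\zeta_i$ and set
$$\xi_i=\left(\frac{\ell_i+\{a_g^2-\operatorname{Var}(g|y)\}^{1/2}\zeta_i}{a_g},\ \frac{w_i\partial_1g(u_i)+\{l_g^2-E((\partial_1g)^2|y)\}^{1/2}\tilde\zeta_i}{l_g}\right)'.$$
Given $y$, these vectors satisfy the assumptions uniformly, with $\Gamma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $R=\operatorname{diag}(1,-1)$.

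Let $\alpha=t\sqrt\varepsilon$ and $\theta=\alpha a_gl_g/\sigma^2$. Choose $\kappa<\kappa_s$ and $\eta>0$ with $ta_gl_g/\sigma^2<\kappa\sqrt{1-\eta}$. Choose $N$ with $m/N\sim(1-\eta)\varepsilon$. For small $\varepsilon$ we then have $\theta\le\theta_N(y)$ for all $y$.

Use the selection of Lemma A.3 with probability $\theta/\theta_N(y)$, and otherwise leave the block unchanged. In an actual block, compute each $\xi_i$ from its own response and evaluate $\theta_N$ at the first response. Averaging over the auxiliary normals gives continuous selection probabilities. By (A.2) and (A.6), the slice density is
$$\nu=q+\alpha\dot q+N^{-1}r_N+O_{L^1}(\varepsilon^{3/2}).$$

Here $r_N$ is the $y$-integral of $f_0$ times a polynomial in the $\ell_i$ and $w_i\partial_1g(u_i)$. This polynomial has bounded coefficients depending on $y$, and degree at most two in each observation. It is even under the simultaneous reflection $w_i\mapsto-w_i$. Continuity of rotations in $L^1$, applied to the finitely many monomials times $f_0$, gives $\|O_{-\alpha}r_N-r_N\|_1\to0$.

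Rotate the model and the rule. Under $P_{-\alpha}$ we obtain the slice density
$$O_{-\alpha}\nu=q-\tfrac12\alpha^2\ddot q+N^{-1}r_N+o_{L^1}(\varepsilon).$$
The three main terms are even in $w$. The mirror image of this rule, under $P_\alpha$, therefore has the same slice density up to $o(\varepsilon)$. Lemma A.1 gives the coupling. The two edr spaces are at angle $2\alpha$, so the triangle inequality gives the bias bound. $\square$

### Proof of Theorem 4.1

Call a slice of the corrupted sample *intact* if it consists of $s$ unaltered observations that were consecutive in the original order. Every other slice contains an inserted observation or straddles a removed one. There are at most $2\varepsilon n$ such slices. With $z_i$ as in (4.1), put
$$W=\frac1n\sum_{I\text{ intact}}\ \sum_{i\ne j\in I}z_iz_j' .$$

We use the following consequence of Hölder's inequality. If $n$ terms have bounded average fourth power, then any $O(\varepsilon n)$ of them have total absolute value $O(\varepsilon^{3/4}n)$.

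**Lemma A.4** *For $\gamma>\gamma_s$ and $\varepsilon<\varepsilon_0(\gamma,s,d)$, with probability tending to one, every contamination satisfies $\|W\|_F\le2\gamma\sqrt\varepsilon$.*

Proof: We have $\operatorname{tr}(W\Gamma)=\frac2n\sum_Ih_\Gamma(z_I)$. By a finite net argument, it suffices to show for each fixed symmetric $\Gamma$ with $\|\Gamma\|_F^2=2$, and each $\gamma>\gamma_s$, that
$$\sum_{I\text{ intact}}h_\Gamma(z_I)\le\gamma n\sqrt{2\varepsilon}. \tag{A.7}$$

Let $k(i)$ be the number of removals minus the number of insertions before original position $i$. This path has at most $2\varepsilon n$ moves. Up to $O(\varepsilon n)$ terms, the sum in (A.7) equals the sum of $h_\Gamma(z_{i-s+1},\dots,z_i)$ over the indices with $i\equiv k(i)\pmod s$.

Fix a large $M_0$. Cut the sample into blocks of length $N\sim M_0/(2\varepsilon)$, a multiple of $s$, and discard runs that cross a block boundary. All terms neglected so far total $O(\varepsilon^{3/4}n)$.

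In a block, take the partial sums of $h_\Gamma$ in each of the $s$ phases and divide by $\sqrt N$. By the invariance principle for finitely dependent sequences, these processes converge jointly to $X$ as $N\to\infty$. Let $G_N(M)$ be their largest gain with at most $M$ moves. Put
$$Y_N=\sup_{M\ge0}\{G_N(M)-cM\},\qquad c=\gamma_s/(2\sqrt{M_0}).$$
By (A.1), $|G_N(M)|\le(M+1)^{3/4}V_N$ with $V_N$ bounded in $L^8$. Thus the maximizing $M$ is tight and $Y_N$ is bounded in $L^2$. For fixed $M$, the largest gain is continuous in the uniform norm. Hence $EY_N\to EY$, where $Y=\sup_M\{G(M)-cM\}$.

Every path gain has variance $s-1$. Gaussian concentration gives $G(M)\le\gamma_s\sqrt M+\zeta(M+1)^{1/4}$ for all $M$, where $\zeta\ge0$ has all moments. For fixed $\eta\in(0,1)$, it follows that
$$EY\le\frac{\gamma_s^2}{4(1-\eta)c}+O\big((\eta c)^{-1/3}\big).$$
So $EY\le(\tfrac12+o(1))\gamma_s\sqrt{M_0}$ as $M_0\to\infty$.

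Any initial phase in a block can be reached with at most $s$ extra moves. The blocks are i.i.d. By the law of large numbers, the total gain of every admissible path is therefore at most
$$\frac n{\sqrt N}\{c(2\varepsilon N+s)+EY_N+o_P(1)\}.$$
Taking $M_0$ large and then $\varepsilon$ small proves (A.7). $\square$

**Proof of Theorem 4.1.** Slices that are not intact contribute $O(\varepsilon\cdot\varepsilon^{-1/4})$ to $\widehat V$. Trimming the intact slices changes it by at most
$$Cn^{-1}\sum_i\|x_i\|^21\{\|x_i\|>\varepsilon^{-1/8}\}=O(\varepsilon^{3/4})+o_P(1).$$

Insert (4.1) in the remaining sum $n^{-1}\sum_I\sum_{i,j\in I}x_ix_j'$. Responses within a run may be replaced by one another at total cost $o_P(1)$, because $\sum_i(y_{i+1}-y_i)^2=O_P(\log n)$. Apart from $DWD$, only sums over single observations remain. Extending them to the whole sample costs $O(\varepsilon^{3/4})$. Thus, uniformly over the contamination,
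$$\widehat V=I_d+(s-1)\lambda(\beta\beta'+\Omega),\qquad
\Omega=\frac{DWD+O(\varepsilon^{3/4})+o_P(1)}{(s-1)\lambda},$$
with constants independent of $\lambda$. For small $\varepsilon$, Lemma A.4 gives $\|\Omega\|_F\le\sqrt2\,\kappa\sqrt\varepsilon/\lambda<1/\sqrt2$ with probability tending to one.

Let a leading unit eigenvector $v$ make angle $\alpha>0$ with the line of $\beta$. Take a unit vector $\tilde v\perp v$ in their plane. The eigenvector equation and maximality give
$$|\tilde v'\Omega v|=\tfrac12\sin2\alpha,\qquad v'\Omega v-\tilde v'\Omega\tilde v\ge-\cos2\alpha .$$
If $\alpha\ge\pi/4$, these imply $\|\Omega\|_F^2\ge1/2$, which is excluded. So $\alpha<\pi/4$ and $\sin2\alpha\le\sqrt2\|\Omega\|_F$. This proves the first assertion.

For the second, use $\tan\alpha\le\|(I_d-\beta\beta')\Omega\beta\|/(1-2\|\Omega\|_F)$, valid for small $\Omega$, together with
$$\|(I_d-\beta\beta')DWD\beta\|\le\tau\|W\|_F/\sqrt2 .\qquad\square$$

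### Proof of Theorem 3.2

Theorem 4.1 gives the upper bounds in parts 1 and 2. In model (3.1), $\sigma=\tau$, $a_g=\tau\sqrt\lambda$ and $l_g=\sqrt\lambda$. Theorem 2.3 therefore gives the lower bound in part 1.

For weak signals, the second-order terms in (A.2) are as large as $\varepsilon$ and need not cancel by symmetry. The next lemma removes them. Let $\phi$ be the standard normal density on $(\mathbb R^d)^s$.

**Lemma A.5** *Let $A$ be symmetric with $0<\|A-\beta\beta'\|_F<\sqrt2\,\kappa_s\sqrt c$. There are $c_1<c$ and, for small $\lambda$, a rule under $P_{\beta,\lambda}$ with $m/N\sim c_1\lambda^2$ and*
$$\nu=\phi\,(1+\lambda h_A)+o_{L^1}(\lambda^2).$$

Proof: Put $\Delta=A-\beta\beta'$. The rule will use only the $z_i$ of (4.1). Let $\mathcal H$ be the finite-dimensional space of symmetric polynomials in $z_1,\dots,z_s$, of degree at most four, whose conditional expectation given $z_1$ vanishes. We first show that, for any fixed $r\in\mathcal H$, the $z$-values of a random group can be given the relative density
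$$1+\lambda h_\Delta+\lambda^2r+o_{L^1}(\lambda^2). \tag{A.8}$$

Choose $\kappa<\kappa_s$ and $c_1<c$ with $\|\Delta\|_F<\sqrt2\kappa\sqrt{c_1}$. Apply Lemma A.3 with $\xi_i=z_i$, $\Gamma=\sqrt2\Delta/\|\Delta\|_F$ and $m/N\sim c_1\lambda^2$. Use that selection with probability $p_0=\lambda\|\Delta\|_F/(\sqrt2\theta_N)$, which stays bounded away from one. The resulting density is
$$1+\lambda h_\Delta+p_0Q_N/N+O_{L^1}(\lambda^3).$$
A random member of a random group is a uniformly chosen member of the block. Its law is thus exactly standard normal. Hence we may replace $Q_N$ by its projection onto $\mathcal H$ within the stated error. It remains to add $\lambda^2r-p_0Q_N/N$, an element of $\mathcal H$ of size $O(\lambda^2)$.

By the Hoeffding decomposition, $\mathcal H$ has a basis of functions
$$h(z_I)=\sum_{J\subset I,\ |J|=j}k(z_J),\qquad 2\le j\le s,$$
where $k$ is a symmetric polynomial that integrates to zero in each argument. For each such $h$, use two partitions: the original one, and the one obtained by moving entry $\lfloor N/3\rfloor$ to position $\lfloor2N/3\rfloor$. Define $Z$ and $\psi$ as in Lemma A.3, with $h$ in place of $h_\Gamma$ and $\Lambda=1$.

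Expand (A.4) to first order. Sets $J\subset I$ give a multiple of $h$. Sets that meet both $I$ and its complement contribute $O(N^{-1})$, by the argument for (A.5) and the degeneracy of $k$. The density is therefore $1+\vartheta_Nh+O(N^{-1})$, with a polynomial bound on the remainder.

Multiplying by $h$ and integrating shows that $\sqrt N\vartheta_N$ converges to a positive multiple of $E(\zeta\tanh\zeta)$, where $\zeta$ is the normal limit of $(Z_1-Z_2)/2$. This limit is nondegenerate: terms with different $J$ are orthogonal, and order $N$ of them occur in only one partition. Thus $\sqrt N\vartheta_N$ has a positive limit.

Replacing $h$ by $-h$ reverses the effect. Since $N^{-1/2}$ is of order $\lambda$, using these finitely many rules with probabilities $O(\lambda)$ adds the required element of $\mathcal H$, with error $o(\lambda^2)$. These probabilities fit within $1-p_0$, and each rule has cost $1\le m$. This proves (A.8).

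Now let $\mathcal K_\lambda$ map the relative density of $(z_i)$ to that of $(x_i)=(\sqrt\lambda\,y\beta+Dz_i)$, with one common independent $y\sim N(0,1)$. It extends linearly to a contraction of $L^1(\phi)$. For a polynomial $f$,
$$\mathcal K_\lambda f=(\mathcal K_\lambda1)\,E[f(z)\mid x].$$
The first factor is a normal density ratio whose covariance is smooth in $\lambda$. The second is a polynomial whose coefficients are smooth in $\lambda$. Taylor expansion in $L^1(\phi)$ gives
$$\mathcal K_\lambda1=1+\lambda h_{\beta\beta'}+\lambda^2r_1+o(\lambda^2),\qquad
\mathcal K_\lambda h_\Delta=h_\Delta+\lambda r_2+o(\lambda),\qquad
\mathcal K_\lambda r=r+o(1).$$
The polynomials $r_1,r_2$ are symmetric and of degree at most four. They lie in $\mathcal H$, since $\mathcal K_\lambda$ preserves both standard normal and zero one-point marginals. Take $r=-r_1-r_2$ in (A.8). $\square$

**Lower bound in part 2.** Take $0<\alpha<\frac12\arcsin(2\kappa_s\sqrt c)$ and put
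$$\beta_\pm=(\cos\alpha,\pm\sin\alpha,0,\dots,0)',\qquad A=\tfrac12(\beta_+\beta_+'+\beta_-\beta_-').$$
Then $\|A-\beta_\pm\beta_\pm'\|_F=\sin(2\alpha)/\sqrt2<\sqrt2\kappa_s\sqrt c$. For small $\lambda$, Lemmas A.5 and A.1 make the two families of slices identical with at most $c\lambda^2n$ altered responses. The two lines are at angle $2\alpha$, so the minimax bias is at least $\alpha$.

**Proof of part 3.** Choose $c_2$ with $1/(4\kappa_s^2)<c_2<c$, and let $A=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$. Every unit vector $\beta$ in the first coordinate plane satisfies
$$\|A-\beta\beta'\|_F=1/\sqrt2<\sqrt2\kappa_s\sqrt{c_2}.$$
Apply Lemma A.5 with $c_2$ to one such vector $\beta_0$, and rotate the rule to obtain rules for the others. Since $A$ is invariant under these rotations, the error is uniform in $\beta$. Fix $\lambda$ small enough for Lemma A.1. With probability tending to one, a sample from any of these models can then reproduce the corrupted slices of the $\beta_0$-sample, using at most $c_2\lambda^2n$ alterations.

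Let $T$ be order-free, and take $L$ equally spaced lines in the plane. Every line in $\mathbb R^d$ makes an angle of at least $\pi/2-\pi/(2L)$ with one of them. Apply this to the output of $T$ on the corrupted $\beta_0$-sample. For one of the $L$ models, and along a subsequence of sample sizes, the following event then has probability at least $1/(2L)$: some alteration of at most $c_2\lambda^2n$ observations gives an error of at least $\pi/2-\pi/(2L)$.

Take a compact subset of this event with probability at least $1/(4L)$. The Hamming distance from the sample to this subset changes by at most one when one observation is replaced. By the bounded differences inequality, it deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/n)$. It is zero with probability at least $1/(4L)$, and hence it is $O_P(\sqrt n)$.

The unused $(c-c_2)\lambda^2n$ replacements therefore suffice to reach the event with probability tending to one. Thus
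$$\sup_\beta b(T,c\lambda^2,P_{\beta,\lambda})\ge\pi/2-\pi/(2L)$$
for every $L$, and $b_s(c\lambda^2,\lambda)=\pi/2$. The limit of $\varepsilon_s^\star(\lambda)/\lambda^2$ follows from this, part 2, and monotonicity in $\varepsilon$. $\square$
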